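# Logarithmically Many Genes Determine a Phylogeny at Any Fixed Rate of Local Rearrangement

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many genes are needed to infer a binary phylogeny on $n$ taxa from gene orders. Each edge carries between $g/\kappa$ and $g$ rearrangements per gene, where $\kappa$ is fixed and $1\le g\le n$. In the standard models of independent characters, the amount of data needed becomes polynomial in $n$ once edge lengths pass a constant threshold.

There is no such threshold when rearrangements are local, meaning that they occur at uniform positions and their spans have exponential tails. A polynomial time algorithm recovers the tree from $O(\log n+\sqrt{g\log n})$ genes without knowing the law of the rearrangements.

Suppose further that edge lengths are multiples of $g/\kappa$, and that the rearrangements are inversions with a known length law that includes lengths one and two. Then $\Theta(\log n+\sqrt g)$ genes are necessary and sufficient. If uniform inversions are added at a fixed relative rate $\varepsilon$, then $O(\log n)$ genes still suffice for $g$ up to a constant times $\varepsilon^{-2/3}$.

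# Chapter 1. Introduction

A *gene order* records how the genes of an organism are arranged around its chromosome. The main hope for gene order data is that they can resolve divergences too old for DNA sequences.

Adkins [Adk10, Chapter 4] showed that $O(\log n)$ genes determine a phylogeny on $n$ taxa under uniformly random inversions. The result needs edge lengths that are bounded below and are less than $0.003$ inversions per gene. The method treats adjacencies between genes as characters and learns them at ancestral nodes.

For characters, some upper bound on edge lengths cannot be avoided. Beyond a constant threshold, polynomially many characters are needed. This holds for substitution models [Mos03, Mos04], and also for characters that never revert, which are the idealization of adjacencies [MS04]. So one would like to know whether gene orders can ever do what characters cannot.

We show that they can when rearrangements are local, as many observed inversions are [S+00, LETS03]. Then $O(\log n)$ genes suffice for every fixed bound on the edge lengths. They even suffice when every edge carries $\log n$ short inversions per gene. At that rate, with high probability, every adjacency is cut on every edge of the tree. The signal that remains lies in the positions of the genes. A local rearrangement destroys adjacencies at once, but it only makes positions diffuse.

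Chapter 2 gives the model and the four main theorems. Chapter 3 learns ancestral positions and builds the tree from them. Chapter 4 learns which genes were near one another in an ancestor. For edge lengths on a grid, this gives the optimal dependence on $g$ and tolerates long inversions. Chapter 5 proves the matching lower bound. Two technical lemmas are in the Appendix.

# Chapter 2. Local Rearrangements

## 2.1 Definitions and Notation

An *arrangement* places $N\ge5$ signed genes on the positions $\mathbb Z_N$. A *genome* is an arrangement up to rotation and signed reversal. A *move* of *span* $\ell$ is a signed permutation of $\ell$ consecutive positions. Inversions, transpositions and inverted transpositions are all moves.

The model tree $T$ is an unrooted binary tree with $n\ge4$ leaves. Each edge $e$ has a length $t_e$ and a probability law $\mu_e$ on moves. Evolution starts from an arbitrary arrangement at an arbitrary node $\rho$. Along $e$, events arrive at rate $N$ for time $t_e$. Each event draws a move from $\mu_e$ and applies it at a uniform position. Moves of span at least $N/2$ are ignored. We observe the genomes at the leaves.

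**Definition 1.** A law on moves is *$\alpha$-local* if $\mathbf E e^{\alpha\ell}\le2$ and, with probability at least $\alpha$, the move changes the position of some gene.

Any law with an exponential tail that can displace a gene is $\alpha$-local for some $\alpha>0$.

**Definition 2.** In the *inversion model* $I(\mu,\varepsilon)$, every move is an inversion whose length $\ell$ has law $\mu$. In addition, *long inversions* arrive at rate $\varepsilon N$. Each reverses the arc between a uniform pair of the $N$ gaps, as in the Nadeau–Taylor model used in [Adk10].

Fix an integer $\kappa\ge1$. We always assume $g/\kappa\le t_e\le g$. The tree is *on the grid* if every $t_e$ is a multiple of $\Delta=g/\kappa$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2.2 Reconstruction Theorems

**Theorem 1.** *For all $\alpha$ and $\kappa$ there are a constant $C$ and a polynomial time algorithm with the following property. If $1\le g\le n$, every $\mu_e$ is $\alpha$-local, and*
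$$N\ge C\big(\log n+\sqrt{g\log n}\big),$$
*then the algorithm returns $T$ with probability at least $1-1/n$. It uses only $\alpha$, $\kappa$ and the unsigned gene orders at the leaves.*

**Theorem 2.** *Let $\mu$ have an exponential tail and $\mu(2)>0$. In the model $I(\mu,0)$, let $T$ be on the grid with $g\ge1$. If*
$$N\ge C(\mu,\kappa)\,(\log n+\sqrt g),$$
*then a polynomial time algorithm returns $T$ with probability at least $1-1/n$.*

**Theorem 3.** *Let $\mu$ have an exponential tail and $\mu(1),\mu(2)>0$. In the model $I(\mu,0)$, let $n\ge n_0(\mu)$ be a power of two, let $1\le g\le n$, and let*
$$N\le c(\mu)\,(\log n+\sqrt g).$$
*Then every method has success probability below $1/2$ for some starting arrangement and some tree whose edges all have length $g$.*

**Theorem 4.** *Let $\mu$ have finite mean, let $0<\varepsilon\le1$, and put*
$$\gamma=\min_{r=2,3,\dots}\Big(\frac{\mathbf E[\ell\min(\ell,r)^2]}{r^2}+\varepsilon r\Big).$$
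*In the model $I(\mu,\varepsilon)$, let $T$ be on the grid with $g\le 1/(128\gamma)$. If $N\ge C(\mu,\varepsilon,g,\kappa)\log n$, then a polynomial time algorithm returns $T$ with probability at least $1-1/n$.*

By dominated convergence, $\gamma\to0$ as $\varepsilon\to0$. If $\mathbf E\ell^3<\infty$, then $\gamma=O(\varepsilon^{2/3})$. In Theorems 2 and 4 the algorithm is given the model parameters and one eigenvector of an explicit matrix that depends only on them and on $N$.

*Remark.* Theorem 1 is optimal for $1\le g\le\log n$. For larger $g$ and trees off the grid, a gap of at most $\sqrt{\log n}$ remains. We do not prove that the exponent $2/3$ is optimal, and we claim no improvement for purely uniform inversions.

## 2.3 Related Work

The closest result is that of Adkins [Adk10], who adapted the framework of Mihaescu, Hill and Rao [MHR08] to gene orders. For sequences, logarithmic length below the Kesten–Stigum threshold was established in [Mos04, DMR11, MHR08, Roc11, RS17]. Roch and Sly [RS17] note that these results for general trees assume a grid of edge lengths. Mossel, Roch and Sly [MRS13] remove the grid using $O(\log^2n)$ samples. Theorem 1 needs no grid.

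Sankoff [San02] observed that short inversions preserve clusters of genes. Durrett [Dur03] and Cancrini, Caputo and Martinelli [CCM06] studied how fast inversions of bounded length mix a single genome. The diffusion of individual genes appears in that work, and Fourier modes of positions were used by Wilson [Wil04].

We borrow several other ideas. Diffusing characters on a tree are classical [Fel73], and our weights are the balanced weights of [DG02]. Linear estimation with an eigenvector comes from [EKPS00, Roc11]. Comparing two subtrees through their children, in case they overlap, comes from [DMR11]. The first half of Chapter 5 follows the reduction in [Mos03].

Our data differ from those in the sequence results in two ways. There is a single sample, whose $N$ coordinates are dependent. The genomes also share no coordinate system.

# Chapter 3. Learning Ancestral Positions

This chapter proves Theorem 1. Constants depend only on $\alpha$ and $\kappa$, and we may assume that $N$ is large.

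## 3.1 Our Approach

Lift positions to the integers. Let $x_\rho(a)\in\{0,\dots,N-1\}$ be the starting position of gene $a$, and add its displacement whenever a move acts on it. This defines $x_v\in\mathbb Z^N$ at every node $v$. The displacements in one move sum to zero, so all the $x_v$ have the same coordinate sum.

Let $\xi_e$ be the vector of displacements along $e$, directed away from $\rho$. Moves occur at uniform positions. Hence, for a fixed gene $a$, the variables $\xi_e(a)$ are independent and compound Poisson. Their jump measures $\nu_e$ satisfy
$$\sum_z z\,\nu_e(z)=0,\qquad \frac\alpha2\le s_e:=\sum_z z^2\nu_e(z)\le C,\qquad \sum_z z^4\nu_e(z)\le C. \tag{3.1}$$

Deleting an edge of $T$ leaves two rooted trees, which we call *clades* and name by their roots. Put $X_u=x_u$ for a leaf. For a clade $u$ with children $v$ and $w$, put
$$X_u=\tfrac12(X_v+X_w).$$

For disjoint clades $u$ and $v$ we have $X_u-X_v=\sum_ec_e\xi_e$. Here $|c_e|=1$ on the path between them, $|c_e|=2^{-j}$ on the $j$th level of either clade, and $c_e=0$ elsewhere. Each coordinate therefore has variance
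$$V(u,v)=\sum_{e\text{ on the path}}s_et_e+b_u+b_v. \tag{3.2}$$
The term $b_u$ depends only on the clade $u$, and $0\le b_u\le\max_es_et_e$. So $V$ is a tree metric.

The algorithm will merge only true cherries. Every vector it computes is then one of the $X_u$, and these form a small family that does not depend on the data. To find a true cherry we need $V$ only up to a small relative error, which is what $O(\log n)$ genes can supply.

Call two vectors *equivalent* if one is the image of the other under a map $y\mapsto\pm y+c\mathbf 1+Nk$, with $c\in\mathbb R$ and $k\in\mathbb Z^N$. The gene order at a leaf $u$ reveals the class of $X_u$.

## 3.2 Four-Point Method

**Lemma 1.** *Let $V$ be the leaf metric of a binary tree with between $4$ and $n$ leaves and edge lengths in $[f',g']$. Let $\eta\le f'/(40g')$ and $D\ge16g'\log_2n$. Suppose that for each pair of leaves, $\widehat V$ is either $\infty$ or within $\eta V$ of $V$, and that it is finite when $V\le D$. Then a cherry can be found from $\widehat V$, $\eta$ and $D$ in polynomial time.*

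*Proof.* If $\widehat V$ is finite, put $V^\pm=\widehat V/(1\mp\eta)$. Both numbers are within $3\eta V$ of $V$. Otherwise put $V^-=D$ and $V^+=\infty$. In all cases $V^-\le V\le V^+$.

For a pair of leaves $u,w$, form a graph on the other leaves. Link $y$ and $z$ if
$$V^+(u,w)+V^+(y,z)<V^-(u,y)+V^-(w,z).$$
Return any pair whose graph is connected.

By the four-point condition, a link implies the quartet $uw|yz$. So $y$ and $z$ attach to the path from $u$ to $w$ at the same node. If the graph is connected, all other leaves attach at one node, and $u,w$ is a cherry.

It remains to show that some pair has a connected graph. Root the tree at a leaf. Let $p_0$ be an internal node farthest from the root, and let $u,w$ be its children, which are leaves. Let $p_0,p_1,\dots,p_m$ be the path to the root, and let $a_j\ge f'$ be the distance from $p_0$ to $p_j$ for $j\ge1$. Let $L_j$ be the set of leaves that attach to this path at $p_j$, with $L_m=\{p_m\}$. By the choice of $p_0$, every leaf of $L_j$ is within $a_j+g'$ of $p_j$.

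Suppose that $2a_j+4g'\le D$, and take distinct $y\in L_j$ and $z\in L_j\cup L_{j+1}$. All four distances in the test are at most $2a_j+4g'$. For the true distances, the two sides differ by at least $2a_j$. The total error is at most
$$12\eta(2a_j+4g')\le72\eta a_jg'/f'<2a_j.$$
So $y$ and $z$ are linked.

Now let $j$ be the first index, if any, with $2a_j+4g'>D$. Then $j\ge2$ and $a_j>7D/16$. For $y,z\in L_j\cup\dots\cup L_m$, the right side of the test is at least $D/2$. Since $V(u,w)\le D/16$, two such leaves are linked whenever $V(y,z)\le D/4$.

These are the leaves of a binary tree rooted at $p_j$. Each of its nodes has a descendant leaf within $\log_2n$ edges. By induction from the bottom, its leaves are connected by steps of length at most $2g'(\log_2n+1)\le D/4$. Since $L_{j-1}$ is linked to $L_j$, the graph is connected. □

## 3.3 Estimating the Evolutionary Distance

**Lemma 2.** *Let $Y=y+\sum_ec_e\xi_e$, where $y$ is a fixed vector and $|c_e|\le2$. Put $V=\sum_ec_e^2s_et_e$ and $Z=\sum_ae^{i\omega Y(a)}$. If $0<\omega\le c$, then*
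$$\mathbf EZ=\chi\sum_ae^{i\omega y(a)},\qquad (1-C\omega^2)\frac{\omega^2V}2\le-\log|\chi|\le\frac{\omega^2V}2.$$
*Moreover, $\Pr[|Z-\mathbf EZ|>\delta N]\le4e^{-c\delta^2N}$ for $0<\delta\le1$, however large $V$ is.*

*Proof.* The compound Poisson formula gives
$$-\log|\chi|=\sum_et_e\sum_z\nu_e(z)\big(1-\cos(\omega c_ez)\big).$$
The bounds on $\chi$ follow from (3.1) and $x^2/2-x^4/24\le1-\cos x\le x^2/2$.

Reveal the events edge by edge, moving away from $\rho$, and lay the edges end to end on one time axis. Let $c(s)$ be the coefficient of the edge that contains time $s$. Let $Y_s$ be the part of $Y$ accumulated by then, and let $U(s)$ be the integral of $c(\cdot)^2$ over the remaining time. The law of a gene's future displacements does not depend on its position, so
$$\mathbf E[Z\mid\text{events up to }s]=\chi(s)\sum_ae^{i\omega Y_s(a)}.$$
Here $\chi(s)$ is deterministic and $|\chi(s)|\le e^{-\alpha\omega^2U(s)/8}$.

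An event of span $\ell$ moves at most $\ell$ genes, each by less than $\ell$. It changes this martingale by at most
$$J=|\chi(s)|\min\big(2\ell,\ \omega|c(s)|\ell^2\big).$$
Events arrive at rate $N$, and
$$N\int\mathbf E\big[J^2e^{\alpha J/4}\big]ds\le CN\int\omega^2c(s)^2e^{-\alpha\omega^2U(s)/4}\,ds\le CN.$$
Apply Lemma A to the real and imaginary parts. □

Fix a small constant $\omega_0$. For disjoint clades $u,v$ and each frequency $\omega=2\pi j/N\in(0,\omega_0]$, define
$$\widehat\theta_\omega(u,v)=\max_\pm\frac1N\Big|\sum_a\exp\big(i\omega(X_u(a)\pm X_v(a))\big)\Big|.$$
This depends only on the classes of $X_u$ and $X_v$. Take the largest such $\omega$ with $\widehat\theta_\omega\ge1/2$, and set
$$\widehat V(u,v)=-2\omega^{-2}\log\widehat\theta_\omega(u,v).$$
If there is no such $\omega$, set $\widehat V(u,v)=\infty$.

**Lemma 3.** *For every $\eta\in(0,1)$ one can choose $\omega_0$ so that the following holds with probability at least $1-Cn^2Ne^{-cN}$, where $c$ also depends on $\eta$. For all pairs of disjoint clades, $\widehat V$ is either $\infty$ or within $\eta V$ of $V$, and it is finite when $V\le N^2/40$.*

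*Proof.* Choose $\omega_0<\pi$ so that Lemma 2 applies with $C\omega_0^2\le\eta/2$. Put $c_0=\frac14\min(1,\omega_0^2\alpha/(2\kappa))$ and $\delta=\eta c_0/12$.

Apply Lemma 2 to $X_u-X_v$, where $y=0$, and to $X_u+X_v$, where $y=2x_\rho$. In the second case $\mathbf EZ=0$, because $x_\rho$ takes every residue once and $0<\omega<\pi$. There are at most $4n$ clades. So with the stated probability, for all pairs and all frequencies,
$$|\widehat\theta_\omega-e^{-\psi(\omega)}|\le\delta,\qquad (1-\eta/2)\,\omega^2V/2\le\psi(\omega)\le\omega^2V/2.$$
If $V\le N^2/40$, the lowest frequency has $\widehat\theta_\omega\ge e^{-1/2}-\delta>1/2$. Hence $\widehat V$ is finite.

Suppose that $\widehat V$ is finite, and let $\omega$ be the chosen frequency. The next frequency $\omega'$ is at most $2\omega$. If $\omega'\le\omega_0$, then $\widehat\theta_{\omega'}<1/2$, which forces $\omega'^2V>1$. Otherwise $\omega>\omega_0/2$, and we use $V\ge\alpha/(2\kappa)$. In both cases $\omega^2V\ge c_0$.

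Since $\widehat\theta_\omega\ge1/2$, we have $|\log\widehat\theta_\omega+\psi(\omega)|\le3\delta$. Therefore $|\widehat V-V|\le\eta V/2+6\delta/\omega^2\le\eta V$. □

## 3.4 Aligning Two Clades

To average two estimates we must put them in the same coordinates. This can be done exactly.

**Lemma 4.** *With probability at least $1-CnNe^{-c\min(N,N^2/g)}$, the following holds for every clade $u$ with children $v$ and $w$. The class of $X_u$ can be computed in polynomial time from the classes of $X_v$ and $X_w$.*

*Proof.* Each coordinate of $\xi_e$, and each coordinate of $X_u-x_u$, has the form $\sum c_e\xi_e(a)$ with $|c_e|\le1$ and $\sum c_e^2t_e\le g$. Apply Lemma A with $v=Cg$ and $b=2/\alpha$. With the stated probability, all these coordinates are at most $N/200$ in absolute value. Then $\|X_v-X_w\|_\infty\le N/50$.

Let $P=L(X_v)$ be the representative we hold, where $L$ is an equivalence map. We claim that $L(X_w)$ is the only member $P'$ of the class of $X_w$ that has the same coordinate sum as $P$ and satisfies $\|P'-P\|_\infty\le N/50$. By applying $L^{-1}$ we may take $L$ to be the identity. Then $\|P'-X_w\|_\infty\le N/25$.

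- Suppose $P'=X_w+c\mathbf1+Nk$. The coordinates of $P'-X_w$ are at most $N/25$ and differ by multiples of $N$, so they are equal. They sum to zero, so $P'=X_w$.
- Suppose $P'=-X_w+c\mathbf1+Nk$. Then every $2x_w(a)$ is within $N/20$ of $c$ modulo $N$. This is impossible, since $x_w$ takes every residue.

To find $P'$ from any representative $P''$, try both signs. Reduce the coordinates of $\pm P''-P$ modulo $N$ into an interval centered at the first coordinate, and subtract their mean. For the correct sign the result is $P'-P$, and the claim lets us recognize it. Finally, $(P+P')/2=L(X_u)$. □

## 3.5 The Algorithm

Start with the $n$ leaves as clades. While at least four clades remain, do the following.

1. Compute $\widehat V$ for all pairs of current clades.
2. Find a cherry by Lemma 1.
3. Merge its two clades, and compute the class of the new estimate by Lemma 4.

Join the last three clades at one node.

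*Proof of Theorem 1.* Suppose the current clades are true clades. By (3.1) and (3.2), $V$ is the leaf metric of the tree obtained by contracting them. Its edge lengths lie between $f'=\alpha g/(2\kappa)$ and $g'=Cg$. Take $\eta=f'/(40g')$, which depends only on $\alpha$ and $\kappa$, and take $D=N^2/40$. The hypothesis on $N$ gives $D\ge16g'\log_2n$.

On the events of Lemmas 3 and 4, each round therefore merges a true cherry and computes the correct class. By induction the output is $T$.

It remains to bound the failure probability. If $N>n$, then $N^2/g\ge N$ because $g\le n$. If $N\le n$, then $\log(nN)\le2\log n$. In both cases, $\min(N,N^2/g)$ exceeds any prescribed multiple of $\log(nN)$ once $C$ is large. The failure probability is then at most $1/n$. □

# Chapter 4. Learning Gene Neighborhoods

The method above needs genes to stay within a fraction of the circle along paths of $\log n$ edges. It also needs global coordinates, which long inversions destroy. In this chapter we remove both requirements by following the distance between two genes. We work in $I(\mu,\varepsilon)$, on the grid.

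## 4.1 Definitions and Notation

An inversion is specified by its two cuts. Reversing either arc between the cuts gives the same genome. The process is reversible, and relabeling the genes changes none of the statistics below. So we may regard it as starting at any point of $T$. Write $t(p,q)$ for the distance between points of $T$.

Let $d\in\mathbb Z_N\setminus\{0\}$ be the difference between the positions of two genes, and let $|d|$ be their distance around the circle. Only an inversion whose cuts separate the genes can change $|d|$. For such an inversion, reverse the arc that contains the second gene. Let $Q(d,d')$ be the resulting rate from $d$ to $d'$. It is symmetric, since each reversal is an involution. On even functions $\varphi$, define
$$(H\varphi)(d)=\sum_{d'}Q(d,d')\big(\varphi(d)-\varphi(d')\big).$$

The *neighborhood matrix* of a genome $x$ is $K(a,b)=\varphi(x(a)-x(b))$, with zero diagonal. We use the Frobenius inner product and norm on matrices. Let $\partial_\iota K$ be the change in $K$ caused by an inversion $\iota$, and let $r_\iota$ be the rate of $\iota$. Since $\|K\|$ is the same for all genomes,
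$$\sum_\iota r_\iota\|\partial_\iota K\|^2=-2\Big\langle K,\sum_\iota r_\iota\partial_\iota K\Big\rangle=2N\langle\varphi,H\varphi\rangle. \tag{4.1}$$

Suppose that $H\varphi=\lambda\varphi$ and $\sum_d\varphi(d)^2=1$. Given the genome at $p$, the matrix $K_q$ has mean $e^{-\lambda t(p,q)}K_p$.

Let $\mathcal C$ be the set of symmetric matrices whose rows have Euclidean norm at most $1$. Then $K\in\mathcal C$. Put $\|Z\|_*=\max_{W\in\mathcal C}\langle W,Z\rangle$. By symmetry, $\|\partial_\iota K\|$ and $\|\partial_\iota K\|_*$ depend only on the length of $\iota$.

**Definition 3.** The eigenfunction $\varphi$ is *$B$-tame* if $\lambda g\le1/4$, $\lambda\Delta\ge1/B$, and
$$\sum_\iota r_\iota\|\partial_\iota K\|_*^2\exp\big(\|\partial_\iota K\|_*/B\big)\le B\lambda N.$$

**Proposition 1.** *Given a $B$-tame eigenfunction and $N\ge C(B)\log n$ genes, a polynomial time algorithm returns $T$ with probability at least $1-1/n$.*

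We prove this in Sections 4.2 and 4.3. Sections 4.4 and 4.5 supply the eigenfunctions.

## 4.2 Empirical Distances

Subdivide $T$ into edges of length $\Delta$, and call the resulting nodes *points*. A *fragment* is a rooted binary tree embedded in $T$, defined recursively.

- A leaf $u$ is a fragment $S$, with estimate $A_S=K_u$.
- Let $S_1,S_2$ be fragments with roots $u_1\ne u_2$, and suppose that the path from $u_1$ to $u_2$ meets each $S_i$ only at $u_i$. Let $u$ be a point of this path with $t_i=t(u,u_i)\in[\Delta,g]$. Their union with the path is a fragment $S$ with root $u$ and *children* $S_1,S_2$. Its estimate is
$$A_S=\tfrac12\big(e^{\lambda t_1}A_{S_1}+e^{\lambda t_2}A_{S_2}\big).$$

The estimate $A_S$ is unbiased for $K_u$, but a few of its rows may be very large. Let $\Pi_M$ be the nearest-point projection onto the convex set $M\mathcal C$, and put $\widehat A_S=\Pi_{2M}A_S$. Convex programming computes this to the accuracy we need in polynomial time.

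**Lemma 5.** *Let $\varphi$ be $B$-tame and let $0<\delta\le1/2$. There are $M,C,c$, depending only on $B$ and $\delta$, with the following property. For fixed fragments $S,S'$ with roots $u,u'$, with probability at least $1-Ce^{-cN}$,*
$$\langle\widehat A_S,\widehat A_{S'}\rangle/N\ge e^{-\lambda t(u,u')}-33\sqrt\delta.$$
*If every path from $S$ to $S'$ passes through $u$ and then $u'$, then on the same event the left side is at most $e^{-\lambda t(u,u')}+33\sqrt\delta$.*

*Proof.* Give a point $p$ on a level-$j$ path of $S$ the weight $w_p=2^{-j}e^{\lambda t(u,p)}$. Then $w_p\le2^{-j}e^{j/4}\le1$. The integral of $w^2$ over level $j$ is at most $g\beta^j$, where $\beta=e^{1/2}/2$ and $\sum_{j\ge1}\beta^j<5$.

Start the process at $u$ and reveal the paths of $S$ level by level. The conditional expectation of $A_S$ is $\sum w_pK_p$, summed over the current frontier. It is a martingale with jumps $w_p\,\partial_\iota K$.

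Choose $R$ with $\frac14\sum_{j>R}\beta^j\le\delta/2$, and put $M=e^{R/4}$. Let $A^\circ=\sum w_pK_p$ be the value of the martingale after $R$ levels. Its weights sum to at most $M$, so $A^\circ\in M\mathcal C$. Put $E=A_S-A^\circ$.

*Step 1: $\widehat A_S$ is close to $A^\circ$.* Define
$$\Phi(Z)=\max_{W\in M\mathcal C}\big(\langle W,Z\rangle-\tfrac12\|W\|^2\big).$$
The maximizer is $\Pi_MZ$. It is also the gradient of $\Phi$, and it is $1$-Lipschitz in $Z$.

Follow $\Phi$ along the martingale that runs from $0$ to $E$. By Dynkin's formula, $\Phi(E)$ is a compensated sum of jumps plus a drift. By (4.1), the drift is at most
$$\tfrac12\int w^2\sum_\iota r_\iota\|\partial_\iota K\|^2=\lambda N\int w^2\le\delta N/2,$$
where the integrals cover the levels beyond $R$. Each jump is at most $Mw\|\partial_\iota K\|_*$. Tameness lets us apply Lemma A with $b=MB$ and $v=M^2BN$. So $\Phi(E)\le\delta N$, except with probability $2e^{-cN}$.

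Write $E_1=\Pi_ME$ and $E_2=E-E_1$. The characterization of a projection gives $\langle E_1,E_2\rangle=M\|E_2\|_*$. Hence
$$\tfrac12\|E_1\|^2+M\|E_2\|_*=\Phi(E)\le\delta N.$$
The matrix $P=A^\circ+E_1$ lies in $2M\mathcal C$, and $\widehat A_S=\Pi_{2M}(P+E_2)$. The same characterization gives
$$\|\widehat A_S-P\|^2\le\langle E_2,\widehat A_S-P\rangle\le4M\|E_2\|_*\le4\delta N.$$
Therefore $\|\widehat A_S-A^\circ\|\le4\sqrt{\delta N}$. The same holds for $S'$ and its truncation $A'^\circ=\sum w'_qK_q$.

*Step 2: inner products of true genomes.* For any two points $p,q$, start the process at $p$. The conditional expectations of $\langle K_p,K_q\rangle$ along the path form a martingale. At distance $s$ from $q$, its jumps are at most $e^{-\lambda s}\|\partial_\iota K\|_*$. Lemma A, with $b=B$ and $v=BN/2$, gives
$$\big|\langle K_p,K_q\rangle/N-e^{-\lambda t(p,q)}\big|\le\delta/M^2$$
except with probability $2e^{-cN}$. Impose this on all pairs of points in the two truncations, of which there are boundedly many.

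*Step 3: conclusion.* By (4.1), $\mathbf E\|A^\circ\|^2/N=1+2\lambda\int w^2\le7/2$. Step 2 then gives $\|A^\circ\|,\|A'^\circ\|\le2\sqrt N$. By Steps 1 and 2, $\langle\widehat A_S,\widehat A_{S'}\rangle/N$ is within $16\sqrt\delta+17\delta\le33\sqrt\delta$ of
$$\sum_{p,q}w_pw'_q\,e^{-\lambda t(p,q)}.$$
The factors $2^{-j}$ in each truncation sum to one, and $t(p,q)\le t(p,u)+t(u,u')+t(u',q)$. So this sum is at least $e^{-\lambda t(u,u')}$. Equality holds under the extra hypothesis. □

For a fragment $S$, consider the two pairs $(S_i,t_i)$ formed by a child and its distance from the root. For a leaf, use the single pair $(S,0)$. Define
$$\Gamma(S,S')=\min_{i,j}\ e^{\lambda(t_i+t'_j)}\,\langle\widehat A_{S_i},\widehat A_{S'_j}\rangle/N.$$

Assume the events of Lemma 5 for these pairs. By the triangle inequality, every term is at least $e^{-\lambda t(u,u')}-66\sqrt\delta$. Some term is also at most $e^{-\lambda t(u,u')}+66\sqrt\delta$. Indeed, if $u\ne u'$, choose on each side a child that does not lie toward the other root. If $u=u'$, choose children in different directions. For a leaf the single pair serves.

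Take $66\sqrt\delta=1/(8B)$. Consecutive values of $e^{-\lambda t}$, for $t=0,\Delta,\dots,3g+\Delta$, differ by at least $\lambda\Delta/3\ge1/(3B)$. So rounding $\Gamma$ either gives $t(u,u')$ exactly or correctly reports that it exceeds $3g$. This holds even when the fragments overlap.

## 4.3 The Algorithm

Start by storing the leaves. Repeat the following in a fixed order until nothing new is stored.

1. Take stored fragments with roots $u_1,u_2$, and multiples $t_1,t_2\in[\Delta,g]$ of $\Delta$ with $t_1+t_2=t(u_1,u_2)$.
2. Check that $t(z,u_2)=t(z,u_1)+t(u_1,u_2)$ for the root $z$ of each child of the first fragment. Check the same for the second fragment.
3. If the checks pass, join the two fragments. Store the result unless a stored fragment has the same root and the same two child roots.

Finally, connect roots at distance $\Delta$ and suppress nodes of degree two. This is the minimum spanning tree of the points found.

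*Proof of Proposition 1.* First suppose that all distances are given exactly. Only distances up to $3g$ are needed, and equal points are recognized by distance zero. The checks in step 2 say precisely that the two fragments can be joined. So everything stored is a fragment.

Consider a clade of $T$ with root $u$ and children $u_1,u_2$. By induction on its size, some stored fragment has root $u$ and child roots $u_1,u_2$, because the checks depend only on roots and child roots. The fragments for the two sides of an edge can then be joined at every interior point of that edge. So every point is found, and the output is $T$.

There are at most $2\kappa n\le Bn$ points, and stored fragments correspond to distinct triples of points. So this exact run is deterministic and makes polynomially many distance queries. Apply Lemma 5 to the fragments in that run. If $N\ge C(B)\log n$, then with probability at least $1-1/n$ all its queries are answered correctly by $\Gamma$. The actual run then coincides with it. □

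## 4.4 Short Inversions

*Proof of Theorem 2.* Let $\varepsilon=0$. For any even $\varphi$, let $e_\ell=\|\partial_\iota K\|$ for an inversion of length $\ell$. Direct calculation gives
$$e_2^2=4\sum_{d=1}^{N-2}\big(\varphi(d+1)-\varphi(d)\big)^2.$$
An inversion of length $\ell$ permutes positions as a product of at most $\ell^2$ adjacent swaps. So $e_\ell\le\ell^2e_2$. By (4.1), $\langle\varphi,H\varphi\rangle=\frac12\sum_{\ell<N/2}\mu(\ell)e_\ell^2$, which lies between two constant multiples of $e_2^2$.

On even functions, the Laplacian of the path $1,\dots,N-1$ has eigenvalues $4\sin^2(\pi j/(N-1))$ for $0\le j\le N/2-1$. By the min-max principle, the $j$th eigenvalue of $H$ lies between $cj^2/N^2$ and $Cj^2/N^2$. Take $j=\lfloor c'N/\sqrt g\rfloor$ for a small constant $c'$. Then $j\ge1$, since $N\ge C\sqrt g$, and the eigenvalue satisfies $c\le\lambda g\le1/4$.

An inversion of length $\ell$ changes only $\ell$ rows of $K$ and the corresponding columns. Hence
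$$\|\partial_\iota K\|_*\le2\sum_{a\text{ inverted}}\|\partial_\iota K(a,\cdot)\|\le\min\big(4\ell,\ 2\sqrt\ell\,e_\ell\big).$$
Also $e_\ell^2\le2\ell^4\lambda/\mu(2)$. The sum in Definition 3 is therefore at most $8\lambda N\,\mathbf E[\ell^5e^{4\ell/B}]/\mu(2)$. So $\varphi$ is $B$-tame for some $B=B(\mu,\kappa)$, and Proposition 1 applies. □

## 4.5 Long Inversions

A long inversion moves order $N$ genes, so the last bound is of no use. However, long inversions also confine the eigenfunction to small distances. As a result, each inversion changes $K$ only near its cuts.

*Proof of Theorem 4.* We may assume that $N$ is large in terms of $\mu$ and $\varepsilon$. Let $\lambda$ be the smallest nonzero eigenvalue of $H$, with unit eigenfunction $\varphi$. Then $\sum_d\varphi(d)=0$.

*The rates.* Place the two genes at $0$ and $d$. Reversing $[a,b]$, where $1\le a\le d\le b\le N-1$, sends $d$ to $a+b-d$. There are $|d|(N-|d|)$ such arcs, and $\min(|d|,|d'|)$ of them lead to $d'$. So long inversions contribute $\varepsilon q\min(|d|,|d'|)$ to $Q(d,d')$, where $q=2/(N-1)$.

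Short inversions of length $\ell$ separate the genes at rate at most $2\mu(\ell)\min(\ell,|d|)$. They change $|d|$ by at most $\ell$. Let $H_0$ be their part of $H$.

*The eigenvalue.* All rates are at least $\varepsilon q$, so $\lambda\ge2\varepsilon$. For an upper bound, use the test function $(r-|d|)^+$, where $r$ attains $\gamma$. Its quadratic form is at most
$$2r\big(2\mathbf E[\ell\min(\ell,r)^2]+2\varepsilon r^3\big)=4r^3\gamma.$$
Its squared norm is at least $r^3/4$. After its mean is subtracted, the squared norm is still at least $r^3/8$, provided $N>4r$. Hence $\lambda\le32\gamma$ and $\lambda g\le1/4$.

*Localization.* Put $\psi=\varphi-\zeta$, where the constant $\zeta$ solves
$$\lambda\zeta+\varepsilon q\sum_{d'}|d'|\psi(d')=0.$$
There is a solution, because $\varepsilon q\sum|d'|>\lambda$ for large $N$. Using $\min(|d|,|d'|)=|d'|-(|d'|-|d|)^+$, the eigenvalue equation becomes
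$$\varepsilon q|d|(N-|d|)\,\psi(d)=\lambda\psi(d)-(H_0\psi)(d)-\varepsilon q\sum_{d'}(|d'|-|d|)^+\psi(d'). \tag{4.2}$$

Let $m_k=\sum_d|d|^k|\psi(d)|$. The short rates are symmetric, and $\min(\ell,|d|)(|d|+\ell)\le2\ell|d|$. So
$$\sum_d|d|\,|(H_0\psi)(d)|\le6m_1\mathbf E\ell.$$
Also,
$$\sum_d|d|(|d'|-|d|)^+\le\tfrac13|d'|^3\le\tfrac13|d'|^2(N-|d'|).$$

Take absolute values in (4.2), multiply by $|d|$, and sum over $d$. The last term contributes at most one third of the left side. Since $q(N-|d|)\ge1$, we get
$$\tfrac23\varepsilon m_2\le(\lambda+6\mathbf E\ell)\,m_1.$$
Thus $m_2\le Lm_1/2$ for some $L=L(\mu,\varepsilon)$. At least half of $m_1$ therefore comes from $|d|\le L$, and
$$m_1\le2L\big(\sqrt{2L}+2L|\zeta|\big).$$
Since $\sum\varphi=0$, we have $|\zeta|\le m_1/(N-1)$. For $N-1\ge8L^2$ this gives $m_1\le4L\sqrt{2L}$.

*Tameness.* For each difference $d$, the cuts of an inversion separate at most $2|d|$ ordered pairs of genes. This is true both before and after the inversion. No other entries of $K$ change, and the constant $\zeta$ cancels. Matrices in $\mathcal C$ have entries in $[-1,1]$, so $\|\partial_\iota K\|_*\le4m_1$ for every inversion.

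The total rate is at most $2N$, and $\lambda\ge2\varepsilon$. So $\varphi$ is $B$-tame for some $B=B(\mu,\varepsilon,\Delta)$, and Proposition 1 applies. □

# Chapter 5. Lower Bounds

This chapter proves Theorem 3. Constants depend only on $\mu$. We start from a uniform arrangement. We also give the method the leaf arrangements themselves, which can only help it. The tree consists of four complete binary subtrees of $n/4$ leaves around a central edge. It suffices to treat the two cases $N\le c\sqrt g$ and $N\le c\log n$.

Let $P_t$ be the transition kernel on arrangements and $\mathcal E$ its Dirichlet form. The kernel is symmetric. Entropy functionals are taken under the uniform measure.

Divide the circle into arcs of length at most $2r$, and let $\mathcal B$ record which genes lie in each arc. Given $\mathcal B$, the orders within the arcs and the signs of the genes are independent. A sign change is an inversion of length one. A plain swap of neighbors is an inversion of length two followed by two sign changes. So tensorization, Lemma B and the two-point logarithmic Sobolev inequality give, for every density $p$,
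$$\mathbf E\operatorname{Ent}(p\mid\mathcal B)\le Cr^2\,\mathcal E(\sqrt p,\sqrt p)\le Cr^2\,\mathcal E(p,\log p). \tag{5.1}$$

## 5.1 The Deepest Edge

Suppose that $N\le c\sqrt g$. Apply (5.1) with a single arc. Relative entropy to the uniform measure then decays at rate at least $1/(CN^2)$. For small $c$, each edge contracts it by a factor of $8$.

Let $I_j$ be the mutual information between a node of height $j$ and the leaves below it. The two subtrees of the node are independent given the node. By reversibility, the contraction applies to the posterior law of each child given its own leaves. Hence $I_j\le2I_{j-1}/8$.

Since $I_0\le N\log(2N)$ and $N\le\sqrt n$, the root of each of the four subtrees has
$$I\le16N\log(2N)/n^2=o(1).$$
By Pinsker's inequality, the law of the data is within $4\sqrt{I/2}$ in total variation of the law in which the four subtrees are independent. That law is the same for all three ways of joining them. So one of the three trees is recovered with probability at most $1/3+o(1)$.

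## 5.2 The Shallow Edges

Let $h(t)$ be the Shannon entropy of the arrangement at time $t$, from a fixed start.

**Lemma 6.** *For all $t\ge1$, $h(2t)-h(t)\le CN$.*

*Proof.* The difference $h(t+s)-h(t)$ is the mutual information between the states at times $s$ and $t+s$. It decreases in $t$, so $h$ is concave. Also $h'(t)=\mathcal E(p_t,\log p_t)$, where $p_t$ is the density at time $t$.

Put $\sigma(t)=\min(\sqrt t,N)$. The displacement of each gene has variance at most $Ct$. Subadditivity of entropy gives
$$h(t)\le N(\log\sigma(t)+C).$$
For an integer $1\le r\le N$, use (5.1) with arcs of lengths between $r$ and $2r$. Each value of $\mathcal B$ allows at least $(r/e)^N$ arrangements, so
$$h(t)\ge N(\log r-C)-Cr^2h'(t).$$
By rounding, this holds for all real $r\in[1,N]$. It is trivial for $0<r<1$.

Put $z(t)=\max(1,th'(t)/N)$ and take $r=\sigma(t)/\sqrt{z(t)}$. The two bounds give
$$h(2t)-h(t)\le N\big(C+\tfrac12\log z(t)\big).$$
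By concavity, the left side is at least $th'(2t)$. Hence $z(2t)\le C+\log z(t)$. On $[1,2]$ we have $th'(t)\le h(t)\le CN$. By induction, $z$ is bounded on $[1,\infty)$. □

Suppose that $N\le c\log n$. Let $x$ and $x'$ be the arrangements at the parents of two sibling cherries, and let $y$ be the arrangement at their common parent. Consider the Hellinger affinity
$$a=\sum_{y'}\sqrt{P_g(x,y')P_g(x',y')}=\mathbf E\Big[\frac{P_{2g}(x,x')}{\sqrt{P_g(x,y)P_g(y,x')}}\ \Big|\ x,x'\Big].$$
Jensen's inequality and Lemma 6 give $\mathbf E\log a\ge h(g)-h(2g)\ge-CN$. So $\mathbf Ea^4\ge e^{-4CN}$.

There are $n/4$ pairs of sibling cherries. In each pair, mark one leaf of each cherry, and toss a fair coin to decide whether to exchange their labels. Different outcomes give different trees.

Reveal all internal arrangements. Each coin must then be guessed by a separate test between two laws with affinity $a^2$. The best such test errs with probability at least $a^4/4$.

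The value of $a$ is unchanged by relabeling the genes, so it depends only on the events on the two edges below $y$. The values for different pairs are therefore independent. All the coins are guessed correctly with probability at most
$$\big(1-e^{-4CN}/4\big)^{n/4},$$
which tends to zero when $c$ is small. This proves Theorem 3. □

# References

[Adk10] D. G. Adkins. *A Minimum Spanning Tree Framework for Inferring Phylogenies.* PhD thesis, UC Berkeley, 2010. Report UCB/EECS-2010-157.

[CCM06] N. Cancrini, P. Caputo, and F. Martinelli. Relaxation time of $L$-reversal chains and other chromosome shuffles. *Annals of Applied Probability*, 16, 2006.

[DG02] R. Desper and O. Gascuel. Fast and accurate phylogeny reconstruction algorithms based on the minimum-evolution principle. *Journal of Computational Biology*, 9, 2002.

[DMR11] C. Daskalakis, E. Mossel, and S. Roch. Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. *Probability Theory and Related Fields*, 149, 2011.

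[DS96] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability*, 6, 1996.

[Dur03] R. Durrett. Shuffling chromosomes. *Journal of Theoretical Probability*, 16, 2003.

[EKPS00] W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 10, 2000.

[Fel73] J. Felsenstein. Maximum-likelihood estimation of evolutionary trees from continuous characters. *American Journal of Human Genetics*, 25,  1973.

[LETS03] J.-F. Lefebvre, N. El-Mabrouk, E. Tillier, and D. Sankoff. Detection and validation of single gene inversions. *Bioinformatics*, 19 (Suppl. 1), 2003.

[MHR08] R. Mihaescu, C. Hill, and S. Rao. Fast phylogeny reconstruction through learning of ancestral sequences. arXiv:0812.1587, 2008.

[Mos03] E. Mossel. On the impossibility of reconstructing ancestral data and phylogenies. *Journal of Computational Biology*, 10, 2003.

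[Mos04] E. Mossel. Phase transitions in phylogeny. *Transactions of the American Mathematical Society*, 356, 2004.

[MRS13] E. Mossel, S. Roch, and A. Sly. Robust estimation of latent tree graphical models: inferring hidden states with inexact parameters. *IEEE Transactions on Information Theory*, 59, 2013.

[MS04] E. Mossel and M. Steel. A phase transition for a random cluster model on phylogenetic trees. *Mathematical Biosciences*, 187, 2004.

[Roc11] S. Roch. Phase transition in distance-based phylogeny reconstruction. arXiv:1108.5781, 2011.

[RS17] S. Roch and A. Sly. Phase transition in the sample complexity of likelihood-based phylogeny inference. *Probability Theory and Related Fields*, 169, 2017.

[S+00] C. Seoighe et al. Prevalence of small inversions in yeast gene order evolution. *Proceedings of the National Academy of Sciences*, 97, 2000.

[San02] D. Sankoff. Short inversions and conserved gene clusters. *Bioinformatics*, 18, 2002.

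[Wil04] D. B. Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. *Annals of Applied Probability*, 14, 2004.

# Appendix. Technical Lemmas

Both lemmas are proved by standard methods, and we claim no novelty for them.

## A.1 Concentration for Poisson events

**Lemma A.** *Let events of type $\iota$ arrive as a Poisson process with rate $r_\iota(s)$. Let $Z$ be a compensated sum of predictable real jumps, where an event $\iota$ at time $s$ contributes at most $J(s,\iota)$ in absolute value. If almost surely*
$$\int\sum_\iota r_\iota J^2e^{J/b}\,ds\le v,$$
*then $\Pr[|Z|\ge y]\le2\exp\big(-\frac12\min(y^2/v,\ y/b)\big)$.*

*Proof.* Write $\zeta$ for the jumps. The process
$$\exp\Big(\theta Z_s-\int_0^s\sum_\iota r_\iota\big(e^{\theta\zeta}-1-\theta\zeta\big)\Big)$$
is a supermartingale. Since $e^x-1-x\le x^2e^{|x|}/2$, we get $\mathbf Ee^{\theta Z}\le e^{\theta^2v/2}$ for $|\theta|\le1/b$. Apply Markov's inequality with $\theta=\pm\min(y/v,1/b)$. □

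## A.2 Adjacent swaps

**Lemma B.** *Let $x$ be a uniform ordering of $m$ genes on a line, and let $s_i$ swap positions $i$ and $i+1$. For every function $F$,*
$$\operatorname{Ent}(F^2)\le Cm^2\sum_{i<m}D_i,\qquad D_i=\mathbf E\big(F(s_ix)-F(x)\big)^2,$$
*where $C$ is absolute.*

*Proof.* We use two facts from [DS96]. Entropy tensorizes over independent coordinates. On a path of $k$ points with the uniform measure,
$$\operatorname{Ent}(G^2)\le Ck^2\cdot\frac1k\sum_{j<k}\big(G(j+1)-G(j)\big)^2.$$

Number the genes, and let $\Lambda_k$ be the set of positions of the first $k$ genes. The ranks of gene $k$ within $\Lambda_k$, for $k=1,\dots,m$, are independent and uniform, and they determine $x$. Raising the $k$th rank by one exchanges the position $p$ of gene $k$ with the next position $p'$ in $\Lambda_k$. Call this transposition $\tau_{pp'}$. The two facts give
$$\operatorname{Ent}(F^2)\le C\sum_kk^2\,\mathbf E\big(F(\tau_{pp'}x)-F(x)\big)^2,$$
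where a term is zero if $p'$ does not exist.

Average over all numberings of the genes. Then $\Lambda_k$ is a uniform $k$-set and $p$ is a uniform element of it, independently of $x$. Writing $\tau_{pp'}$ as a product of adjacent swaps gives, for fixed $p$ and $p'$,
$$\mathbf E\big(F(\tau_{pp'}x)-F(x)\big)^2\le4(p'-p)\sum_{p\le i<p'}D_i.$$
The gap of $\Lambda_k$ that covers $(i,i+1)$, if there is one, is selected with probability $1/k$. Its expected length is at most $2m/k$. So the $k$th term of the sum is at most $8m\sum_iD_i$. Summing over $k\le m$ proves the lemma. □
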